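\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\A}{{\bf A}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\bq}{{\bf q}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\Sh}{\widehat{\bf S}}
\newcommand{\Wh}{\widehat{\bf W}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title{ML($n$)BiCGStab with Sign Shadow Vectors: Breakdown and Residual Bounds}
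\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yeung proposed running ML($n$)BiCGStab with shadow vectors of random signs, which take one bit per entry. The usual probabilistic argument against breakdown says nothing about such vectors. We consider, in exact arithmetic, any system of order $N$ whose affine Krylov space contains a solution and has dimension at least $n$.

For $B$-bit integer data, and hence for rational data after scaling, we prove that $n\ge C\log^2(NB)$ sign vectors suffice: with probability at least $1-e^{-c\sqrt n}$, all moment matrices from the end of the first cycle to termination are nonsingular. After one random $n\times n$ recombination of the sign vectors, ML($n$)BiCG then reaches the solution without breakdown. So does ML($n$)BiCGStab if its stabilizing parameters are admissible. Some systems require about $\log_2N$ sign vectors.

For arbitrary real or complex data, we also bound the $k$th ML($n$)BiCG residual by $M^{73\lceil k/n\rceil}$ times the full GMRES residual, with probability at least $1-1/M$, when $C\log M$ shadow vectors are Gaussian and the rest are signs. Here $M$ is at least the dimension of the Krylov space divided by the relative distance of the matrix, restricted to that space, from the derogatory matrices.
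\end{abstract}

\maketitle

\section{Introduction}

The ML($n$)BiCG residual for a system $\A\bx={\bf b}$ has the form $\widehat\br_k=p_k(\A)\br_0$, where $\deg p_k\le k$ and $p_k(0)=1$. It is determined by orthogonality to the first $k$ columns of
\begin{equation}\label{eq:block}
[\Q,\ \A^H\Q,\ (\A^H)^2\Q,\ \ldots],\qquad \Q=[\bq_1,\ldots,\bq_n].
\end{equation}
The ML($n$)BiCGStab method of Yeung and Chan \cite{YC} multiplies $\widehat\br_k$ by one factor ${\bf I}+\rho_j\A$ per cycle of $n$ iterations, and computes the product by short, transpose-free recurrences. IDR($n$) \cite{SvG} is closely related to it. These recurrences can break down when a moment matrix, formed from (\ref{eq:block}) and the Krylov vectors of $\br_0$, is singular.

The standard protection is to choose the shadow vectors $\bq_i$ at random. Joubert \cite{Jou} studied random starts for BiCG. Yeung \cite[Theorem 3.1]{Y} proved that a Gaussian shadow vector avoids breakdown almost surely when $n=1$, and noted that work of Sonneveld and van Gijzen covers all $n$ for nondefective matrices. These results rest on the fact that a nonzero polynomial vanishes on a set of measure zero.

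In \cite[\S7.4]{Y}, Yeung also proposed a much cheaper choice: $\bq_1=\br_0$, and random signs for all other entries of $\Q$. The random columns are then stored as bits, and inner products with them need no multiplications. He observed a performance comparable to that of Gaussian vectors. The measure-zero argument does not apply to this choice. Its discrete form, the Schwartz--Zippel lemma, needs more than $l$ possible values per entry to handle a determinant of order $l$. Already at the end of the first cycle, the question contains the singularity problem for random $\pm1$ matrices \cite{KKS,Tik}. At later iterations it concerns a matrix of order $l\gg n$ whose rows come from only $n$ independent vectors, through the powers of an arbitrary matrix.

In this paper we show that polylogarithmically many sign vectors are enough for every system with rational data whose affine Krylov space contains a solution. If the scaled data have $B$ bits and
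\[
n\ \ge\ C\log^2\big(2k(B+\log_2N)\big),
\]
then all moment matrices of orders $n,\ldots,k$ are nonsingular with probability at least $1-e^{-c\sqrt n}$ (Theorem \ref{thm:main}). Here $k$ is any index from $n$ up to the dimension of the Krylov space. No assumption is made on the eigenvalue gaps, the eigenvectors or the conditioning of $\A$. The theorem also covers complex signs, sparse signs, and the choice $\bq_1=\br_0$, apart from singularities forced by $\br_0$ itself. The first cycle is a true exception, which one recombination of the shadow vectors removes. An example shows that about $\log_2N$ sign vectors can be necessary.

We then turn to convergence, for arbitrary real or complex data. Here we need a logarithmic number of the shadow vectors to be Gaussian, while all the others may be signs. With high probability, the loss against full GMRES is at most a factor $M^{73}$ per cycle (Theorem \ref{thm:conv}), where $M$ depends on the dimension and on the distance of the problem from a derogatory one. Every added sign vector lengthens the cycle, so it improves this bound exactly as much as an added Gaussian vector does.

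The paper is organized as follows. Notation is fixed in \S\ref{sec:moment}. In \S\ref{sec:comp} we prove an entropy inequality over prime fields, and in \S\ref{sec:break} we apply it to breakdown. The residual bound is proved in \S\ref{sec:conv}. Earlier results and the sources of our techniques are discussed in \S\ref{sec:rel}, and \S\ref{sec:con} lists what remains open.

\section{Moment Matrices}\label{sec:moment}

Arithmetic is exact throughout. The letters $C$ and $c$, with or without subscripts, denote positive absolute constants, and $\log$ is the natural logarithm. A {\it sign vector} is a uniformly random element of $\{\pm1\}^N$.

Over any field, let $\cK_l(\A,\bv)={\rm span}\{\bv,\A\bv,\ldots,\A^{l-1}\bv\}$. The {\it grade} of $\bv$ is the degree of its minimal polynomial with respect to $\A$. Let $p_{min}$ be the minimal polynomial of $\br_0={\bf b}-\A\bx_0$, and let $\nu$ be its degree. We assume that
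\begin{equation}\label{eq:standing}
p_{min}(0)\ne0\qquad\mbox{and}\qquad n\le\nu .
\end{equation}
The first condition says that $\bx_0+\cK_\nu(\A,\br_0)$ contains a solution. It holds whenever $\A$ is nonsingular, and it implies that $\A\br_0$ also has grade $\nu$.

For $l\le\nu$, let ${\bf P}_l$ consist of the first $l$ columns of (\ref{eq:block}). The moment matrices are
\[
\Wh_l={\bf P}_l^H[\br_0,\ldots,\A^{l-1}\br_0],\qquad
\Sh_l={\bf P}_l^H[\A\br_0,\ldots,\A^{l}\br_0].
\]
The vector $\bq_i$ contributes $m_i=\lfloor(l-i)/n\rfloor+1$ columns to ${\bf P}_l$. With $m=\lceil l/n\rceil$,
\begin{equation}\label{eq:mi}
m\ge m_1\ge\cdots\ge m_n\ge m-1,\qquad m_1+\cdots+m_n=l.
\end{equation}
Put $\bv=\br_0$ for $\Wh_l$ and $\bv=\A\br_0$ for $\Sh_l$. The moment matrix is singular exactly when some nonzero $\bu\in\cK_l(\A,\bv)$ satisfies
\begin{equation}\label{eq:kernel}
\bq_i^H\A^s\bu=0\qquad(0\le s<m_i)
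\end{equation}
for every $i$. We call (\ref{eq:kernel}) {\it the equations of} $\bq_i$.

Call the stabilizing parameters {\it admissible} if $\rho_j\ne0$ and $-1/\rho_j$ is not an eigenvalue of $\A$, for every $j$. An arbitrarily small perturbation of each $\rho_j$ ensures this. We use the following result.

\begin{proposition}[{\cite[Propositions 3.1, 4.1 and 5.1]{Y}}]\label{prop:Y}
Suppose that $\Sh_l$ and $\Wh_l$ are nonsingular for $1\le l\le\nu$. Then ML($n$)BiCG reaches the exact solution at iteration $\nu$ without division by zero, and its residuals satisfy
\[
\widehat\br_k\in\br_0+\cK_k(\A,\A\br_0),\qquad {\bf P}_k^H\widehat\br_k={\bf 0}.
\]
With admissible parameters, both ML($n$)BiCGStab algorithms of \cite{Y} also reach the solution at iteration $\nu$ without division by zero. Their $k$th residual is $\widehat\br_k$ multiplied by at most $\lceil k/n\rceil$ factors ${\bf I}+\rho_j\A$.
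\end{proposition}

\section{A Comparison Inequality}\label{sec:comp}

\subsection{Notation and Definitions}\label{sec:not}
Let $p\ge3$ be a prime. Let $\zeta$ be a random element of $\F_p$ that takes no value with probability above $1-\alpha$, where $0<\alpha<1$, and let $\zeta'$ be an independent copy. For $\xi\in\F_p$ set
\[
\omega(\xi)=1-\big|\E\,e^{2\pi{\rm i}\xi\zeta/p}\big|^2
=2\,\E\sin^2\big(\pi\xi(\zeta-\zeta')/p\big).
\]
Then $\omega(0)=0$, $0\le\omega\le1$, and
\begin{equation}\label{eq:omega}
\omega(\xi-\xi')\le2\omega(\xi)+2\omega(\xi'),\qquad
\frac1p\sum_{\xi}\omega(\xi)=\Prob(\zeta\ne\zeta')\ge\alpha .
\end{equation}
Since $e^{-y}\le1-y/2$ on $[0,1]$, it follows that
\begin{equation}\label{eq:mean}
\frac1p\sum_\xi e^{-\tau\omega(\xi)}\le e^{-\tau\alpha/2}\qquad(0\le\tau\le1).
\end{equation}
For $\bx\in\F_p^N$ and a subspace $\cK\subset\F_p^N$, define
\[
\Omega(\bx)=\sum_{a=1}^N\omega(x_a),\qquad Z_\tau(\cK)=\sum_{\bx\in\cK}e^{-\tau\Omega(\bx)}\ \ge 1.
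\]
If the entries of $\bq$ are independent copies of $\zeta$, then Fourier inversion and $(1-\omega)^{1/2}\le e^{-\omega/2}$ give
\begin{equation}\label{eq:fourier}
\Prob(\bq^T\bx=0\mbox{ for all }\bx\in\cK)\le Z_{1/2}(\cK)/|\cK| .
\end{equation}
A uniform vector would give exactly $1/|\cK|$. Thus $Z_{1/2}(\cK)$ bounds the price of using $\zeta$.

We write $H$ for Shannon entropy. For a random variable $X$ in a finite set ${\mathcal X}$ and a function $F$ on ${\mathcal X}$, the Gibbs inequality reads
\begin{equation}\label{eq:gibbs}
H(X)-\E F(X)\le\log\sum_{x\in{\mathcal X}}e^{-F(x)},
\end{equation}
with equality when the law of $X$ is proportional to $e^{-F}$. For independent $X,Y$ in a finite abelian group, let
\[
d(X,Y)=H(X-Y)-\tfrac12H(X)-\tfrac12H(Y)\ \ge0 .
\]

\begin{proposition}[{Green, Manners and Tao \cite[Proposition 1.3]{GMT}}]\label{prop:GMT}
There is an absolute constant $\varepsilon_0>0$ with the following property. If $d(X,Y)\le\varepsilon_0$, then a uniform random element $U$ of some subgroup satisfies $d(X,U)\le12\,d(X,Y)$ and $d(Y,U)\le12\,d(X,Y)$.
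\end{proposition}

From now on,
\[
\theta=c_0\alpha/\log p,\qquad c_0=\min(\varepsilon_0,1/48).
\]

\subsection{The Inequality}

\begin{lemma}\label{lem:one}
If $X$ and $Y$ are independent random elements of $\F_p$, then
\[
H(X-Y)\ge\frac{1+\theta}2\big(H(X)+H(Y)\big)-\frac18\big(\E\,\omega(X)+\E\,\omega(Y)\big).
\]
\end{lemma}

\begin{proof}
Put $d=d(X,Y)$, $\bar H=\frac12(H(X)+H(Y))$ and $w=\E\,\omega(X)+\E\,\omega(Y)$. We must show that $\theta\bar H\le d+w/8$. Since $\bar H\le\log p$, we have $\theta\bar H\le c_0\alpha$. This settles the case $d>\varepsilon_0$. Otherwise Proposition \ref{prop:GMT} applies, and the subgroup is either $\{0\}$ or $\F_p$.

For $\{0\}$ we have $d(X,U)=H(X)/2$ and $d(Y,U)=H(Y)/2$. Hence $\bar H\le24d$, which suffices because $\theta\le1/24$.

For $\F_p$ we have $d(X,U)=(\log p-H(X))/2$, so $H(X)\ge\log p-24d$. By (\ref{eq:gibbs}) and (\ref{eq:mean}), $H(X)-\E\,\omega(X)\le\log p-\alpha/2$. Thus $\E\,\omega(X)\ge\alpha/2-24d$, and the same holds for $Y$. Therefore $d+w/8\ge d+w/48\ge\alpha/48\ge\theta\bar H$.
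\end{proof}

\begin{proposition}\label{prop:comp}
Every subspace $\cK\subset\F_p^N$ satisfies $Z_{1/2}(\cK)^{1+\theta}\le Z_{1/16}(\cK)$.
\end{proposition}

\begin{proof}
Let $X$ and $Y$ be independent random elements of $\cK$, each with law proportional to $e^{-\Omega/2}$. Write $X_{<a}=(X_1,\ldots,X_{a-1})$. The pair $(X_{<a},Y_{<a})$ determines $(X-Y)_{<a}$, so the chain rule gives
\[
H(X-Y)\ge\sum_{a=1}^NH(X_a-Y_a\mid X_{<a},Y_{<a}).
\]
Given $(X_{<a},Y_{<a})$, the variables $X_a$ and $Y_a$ are independent. Apply Lemma \ref{lem:one} to their conditional laws, average, and sum over $a$. This yields
\[
H(X-Y)\ge(1+\theta)H(X)-\tfrac14\E\,\Omega(X).
\]
By (\ref{eq:omega}), $\E\,\Omega(X-Y)\le4\,\E\,\Omega(X)$. Since $X-Y\in\cK$, (\ref{eq:gibbs}) now gives
\begin{align*}
\log Z_{1/16}(\cK)&\ge H(X-Y)-\tfrac1{16}\E\,\Omega(X-Y)\ge(1+\theta)H(X)-\tfrac12\E\,\Omega(X)\\
&\ge(1+\theta)\big(H(X)-\tfrac12\E\,\Omega(X)\big)=(1+\theta)\log Z_{1/2}(\cK).\qedhere
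\end{align*}
\end{proof}

\section{Breakdown with Sign Shadow Vectors}\label{sec:break}

\subsection{Systems over a Prime Field}
We bound the expected number of solutions of (\ref{eq:kernel}). The difficulty is that there are as many equations as unknowns, so no factor exponential in $m$ may be lost. Proposition \ref{prop:comp} lets us discard a fraction of the shadow vectors, at the price of giving the others a more concentrated distribution. The resulting system is underdetermined, and its solutions can be counted accurately.

\begin{theorem}\label{thm:Fp}
Let $p$, $\zeta$ and $\alpha$ be as in \S\ref{sec:not}, with $p\ge1/\alpha$. Let $\A\in\F_p^{N\times N}$, $\bv\in\F_p^N$ and $\cV=\cK_N(\A,\bv)$. Suppose that
\[
m\ge m_1\ge\cdots\ge m_n\ge\max(1,m-1),\qquad n\ge C_1\alpha^{-2}\log^2p,
\]
and let $\cU\subset\cV$ be a subspace of dimension $m_1+\cdots+m_n$. Let the entries of $\bq_1,\ldots,\bq_n$ be independent copies of $\zeta$. Then the probability that some $\bu\in\cU$ of grade at least $m$ satisfies
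\[
\bq_i^T\A^s\bu=0\qquad(1\le i\le n,\ 0\le s<m_i)
\]
is at most $2/(p-1)$.
\end{theorem}

\begin{proof}
Let $D$ be the number of such vectors $\bu$. They are nonzero and are permuted by nonzero scalars, so either $D=0$ or $D\ge p-1$. It is enough to prove that $\E D\le2$.

{\it Step 1: discarding shadow vectors.} Put $\psi=e^{-\Omega/16}$. For every $\bu\in\cU$ define
\[
L_i(\bu)=\sum_{\deg t<m_i}\psi(t(\A)\bu),
\]
where $t$ runs over polynomials over $\F_p$, including $t=0$. Then $L_1\ge\cdots\ge L_n\ge1$.

If $\bu$ has grade at least $m$, then $\cK_{m_i}(\A,\bu)$ has $p^{m_i}$ elements and $L_i(\bu)=Z_{1/16}(\cK_{m_i}(\A,\bu))$. By independence, (\ref{eq:fourier}) and Proposition \ref{prop:comp},
\[
\E D\le\frac1{|\cU|}\sum_{\bu\in\cU}\prod_{i=1}^nL_i(\bu)^{1/(1+\theta)} .
\]
Let $n_0=\lfloor\theta n/2\rfloor$, so that $1/(1+\theta)\le(n-n_0)/n$. The geometric mean of all the $L_i$ is at most that of the first $n-n_0$. Hence
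\begin{equation}\label{eq:drop}
\E D\le\Phi_{n-n_0},\qquad\mbox{where}\quad
\Phi_j=\frac1{|\cU|}\sum_{\bu\in\cU}\prod_{i=1}^jL_i(\bu).
\end{equation}

{\it Step 2: an interpretation of $\Phi_j$.} The function $e^{-\omega/16}$ is the characteristic function of a sum of independent copies of $\zeta-\zeta'$, the number of terms being Poisson with mean $1/16$. Let $\by_1,\ldots,\by_n$ have independent entries with this law. By Fourier inversion, for every $\bu$, whatever its grade,
\[
\Prob(\by_i^T\A^s\bu=0\mbox{ for }0\le s<m_i)=p^{-m_i}L_i(\bu).
\]
Let $\cW_j$ be the subspace of $\cU$ on which these equations hold for $i\le j$, with $\cW_0=\cU$. Then
\begin{equation}\label{eq:Phi}
\Phi_j=p^{m_1+\cdots+m_j}\,\E|\cW_j|\,/\,|\cU| .
\end{equation}
Writing $\cW=\cW_{j-1}$ and separating the term $t=0$, we also have
\begin{equation}\label{eq:step}
\E\big(|\cW_j|\ \big|\ \by_1,\ldots,\by_{j-1}\big)
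=p^{-m_j}|\cW|\Big(1+\sum_{\substack{t\ne0\\ \deg t<m_j}}\frac1{|\cW|}\sum_{\bu\in\cW}\psi(t(\A)\bu)\Big).
\end{equation}

{\it Step 3: bounding $\Phi_j$.} A subspace of $\F_p^N$ of dimension $r$ projects bijectively onto some set of $r$ coordinates. Bound the factors of $\psi$ at the other coordinates by $1$. Then (\ref{eq:mean}) shows that the mean of $\psi$ over the subspace is at most $e^{-\alpha r/32}$.

We apply this to $t(\A)\cW$. If $f$ is the minimal polynomial of $\bv$, then $\cV\cong\F_p[\lambda]/(f)$. So for $t\ne0$ the kernel of $t(\A)$ on $\cV$ has dimension $\deg\gcd(t,f)<m$. Every $m_i$ is at least $m/2$. Therefore, for all outcomes of the $\by_i$,
\[
\dim t(\A)\cW\ge m_j+\cdots+m_n-m\ge(n-j-1)m/2 .
\]
There are fewer than $p^m$ polynomials $t$ in (\ref{eq:step}). Together with (\ref{eq:Phi}), this gives
\[
\Phi_j\le\Phi_{j-1}\Big(1+\big(p\,e^{-\alpha(n-j-1)/64}\big)^m\Big).
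\]
Now $\theta n\ge c_0C_1\alpha^{-1}\log p$ and $p\ge\max(3,1/\alpha)$. If $C_1$ is large enough, then $n_0-1\ge64\alpha^{-1}\log(256p/\alpha)$, and so
\[
\sum_{r\ge n_0-1}p\,e^{-\alpha r/64}\le\frac{\alpha}{256}\cdot\frac{128}{\alpha}=\frac12 .
\]
Each term is below $1$, so taking $m$th powers does not increase it. Since $\Phi_0=1$, we obtain $\Phi_{n-n_0}\le e^{1/2}<2$. Now (\ref{eq:drop}) completes the proof.
\end{proof}

\subsection{Rational Systems}
Scaling $\A$ and $\br_0$ multiplies each moment determinant by a nonzero number. Data with rational real and imaginary parts can therefore be taken to lie in ${\mathbb Z}[{\rm i}]$.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:standing}). Let the entries of $\A$ and $\br_0$ lie in ${\mathbb Z}[{\rm i}]$ and have modulus at most $2^B$, where $B\ge1$. Put $\Lambda=B+\log_2N$. Let $\zeta$ be a random variable with real and imaginary parts in $\{-1,0,1\}$ that takes no value with probability above $1-\alpha$. Suppose that $n\le k\le\nu$ and
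\begin{equation}\label{eq:hyp}
\alpha\sqrt n\ \ge\ C\log(2k\Lambda).
\end{equation}
Then each of the following holds with probability at least $1-e^{-c\alpha\sqrt n}$.
\begin{enumerate}
\item[(a)] If the entries of $\Q$ are independent copies of $\zeta$, then $\Sh_l$ and $\Wh_l$ are nonsingular for all $n\le l\le k$.
\item[(b)] If $\bq_1=\br_0$ and the other entries of $\Q$ are independent copies of $\zeta$, then each of the matrices $\Sh_l,\Wh_l$ with $n\le l\le k$ is nonsingular, unless it is singular for every choice of $\bq_2,\ldots,\bq_n\in{\mathbb C}^N$.
\end{enumerate}
For real signs $\pm1$ and complex signs $\pm1\pm{\rm i}$ one may take $\alpha=1/2$.
\end{theorem}

\begin{proof}
Taking $C$ large ensures $n\ge2$. Let $R=\exp(c_1\alpha\sqrt n)$, where $c_1\le1/2$ is so small that $n-1\ge C_1\alpha^{-2}\log^2R$. If $C$ is large enough, (\ref{eq:hyp}) gives $R\ge(2k\Lambda)^{20}$. It also makes $R$ so large that $(R/2,R]$ contains more than $\sqrt R$ primes $p\equiv1\pmod4$, by the prime number theorem for progressions. All these primes exceed $8$. They also exceed $1/\alpha$, because $1/\alpha\le\sqrt n\le k$.

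Fix $l$ with $n\le l\le k$, and fix $\bv\in\{\br_0,\A\br_0\}$. Use the notation (\ref{eq:mi}). Every $m_i$ is at least $1$.

{\it Choice of a prime.} Let $\Delta$ be a nonzero $l\times l$ minor of $[\bv,\ldots,\A^{l-1}\bv]$. In case (a), put $\Delta'=1$. In case (b), we may assume that the $m_1$ rows of the moment matrix belonging to $\bq_1$ are independent, since otherwise the matrix is singular for all $\bq_2,\ldots,\bq_n$. Let $\Delta'$ be a nonzero $m_1\times m_1$ minor of those rows.

Both $\|\A\|_2$ and $\|\br_0\|_2$ are at most $2^\Lambda$. Hadamard's inequality gives $|\Delta|\le2^{2l^2\Lambda}$ and $|\Delta'|\le2^{4l^2\Lambda}$. The positive integer $|\Delta\Delta'|^2$ thus has at most $12l^2\Lambda<\sqrt R$ prime factors. Choose one of our primes $p$ that does not divide it. This choice does not depend on the random entries.

Since $p\equiv1\pmod4$, there is a ring homomorphism ${\mathbb Z}[{\rm i}]\to\F_p$. Apply it to $\A$, $\bv$ and $\Q^H$. The images of $\Delta$ and $\Delta'$ are nonzero. Distinct values of $\bar\zeta$ remain distinct, because their difference has squared modulus at most $8$. So the bound $1-\alpha$ on the atoms is preserved. We now work over $\F_p$.

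The space $\cK_l(\A,\bv)$ has dimension $l$. In case (a), call it $\cU$. In case (b), let $\cU$ be its subspace defined by the equations of $\bq_1$, which has dimension $m_2+\cdots+m_n$. If the complex moment matrix is singular, then so is its image. In that event some nonzero $\bu\in\cU$ satisfies the equations of all the random shadow vectors.

{\it Solutions of grade at least $m$.} By Theorem \ref{thm:Fp}, applied with $n$ or $n-1$ vectors, these occur with probability at most $2/(p-1)\le8/R$.

{\it Solutions of grade less than $m$.} Write $\bu=f(\A)\bv$ with $\deg f<l$, and let $g$ be the minimal polynomial of $\bu$. Then $gf$ annihilates $\bv$. So this case can occur only if $\cV=\cK_N(\A,\bv)$ has dimension less than $l+m\le2l$.

Since $m_i\ge m-1$, each random shadow vector annihilates the entire invariant subspace generated by $\bu$. They therefore all annihilate a common minimal nonzero invariant subspace of $\cV$. The minimal invariant subspaces correspond to the irreducible factors of the minimal polynomial of $\bv$, so there are fewer than $2l$ of them. A random shadow vector annihilates a fixed nonzero vector with probability at most $1-\alpha$. This case thus has probability at most $2l(1-\alpha)^{n-1}\le2k/R$.

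There are at most $2k$ pairs $(l,\bv)$. The total failure probability is at most $2k(8+2k)/R\le R^{-1/2}$.
\end{proof}

The orders $l<n$ are handled by recombining the shadow vectors once.

\begin{corollary}\label{cor:alg}
Under the assumptions of Theorem \ref{thm:main}(a) with $k=\nu$, let ${\bf T}$ be an independent real $n\times n$ Gaussian matrix, and use the columns of $\Q{\bf T}$ as shadow vectors. With probability at least $1-e^{-c\alpha\sqrt n}$, ML($n$)BiCG reaches the exact solution at iteration $\nu$ without breakdown. On the same event, so do both ML($n$)BiCGStab algorithms of \cite{Y} with admissible parameters.
\end{corollary}

\begin{proof}
Fix a $\Q$ for which the conclusion of Theorem \ref{thm:main}(a) holds. Each moment determinant for $\Q{\bf T}$ is a polynomial in ${\bf T}$. For $l\ge n$ it is nonzero at ${\bf T}={\bf I}$. For $l<n$, the matrix $\Q^H[\bv,\ldots,\A^{l-1}\bv]$ consists of $l$ columns of a nonsingular moment matrix of order $n$. It has $l$ independent rows, so the polynomial is nonzero at some permutation matrix. Hence all these polynomials are nonzero for almost every ${\bf T}$, and Proposition \ref{prop:Y} applies.
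\end{proof}

The case $l=N$ is a statement about block Krylov matrices alone.

\begin{corollary}\label{cor:krylov}
Let $\A$ be a nonderogatory integer matrix of order $N\ge2$ with entries of modulus at most $2^B$, where $B\ge1$. Let $\Q$ consist of $n$ independent sign vectors, where $C\log^2(NB)\le n\le N$. With probability at least $1-e^{-c\sqrt n}$, the first $N$ columns of $[\Q,\A\Q,\A^2\Q,\ldots]$ are linearly independent.
\end{corollary}

\begin{proof}
The determinant of $[\br,\A^T\br,\ldots,(\A^T)^{N-1}\br]$ is a nonzero polynomial of degree $N$ in $\br$. It is therefore nonzero at some $\br_0\in\{0,\ldots,N\}^N$. Apply Theorem \ref{thm:main}(a) to $\A^T$, $\br_0$ and $\Wh_N$. The proof for $\Wh_l$ did not use the condition $p_{min}(0)\ne0$. If $\Wh_N$ is nonsingular, then so is ${\bf P}_N$.
\end{proof}

{\it Remarks}:
\begin{enumerate}
\item[(i)] The first cycle cannot simply be included in Theorem \ref{thm:main}(a). If $\br_0={\bf e}_1+{\bf e}_2$ and $\A\br_0={\bf e}_1-{\bf e}_2$, then $\Wh_1\Sh_1=0$ for every $\bq_1\in\{\pm1\}^N$.
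\item[(ii)] The product $\Q{\bf T}$ need not be formed. It is represented by the entries of $\Q$ and $n^2$ scalars.
\item[(iii)] If $\A$ and $\br_0$ are stored in IEEE double precision, then $B\le2100$ after scaling. For signs, (\ref{eq:hyp}) then asks only for $n\ge C(\log k+\log\log N)^2$. Applying the inverse of a $B$-bit preconditioner raises the bit length to $O(N\Lambda)$, which adds $O(\log N)$ to the logarithm in (\ref{eq:hyp}).
\end{enumerate}

\subsection{A Lower Bound}
Unlike the number of Gaussian vectors, the number of sign vectors has to grow with the size of the system.

\begin{proposition}\label{prop:lower}
For every even $N$ there is a nonsingular integer system with entries at most $N$ and $\nu=N$ on which ML($n$)BiCG with $n$ sign vectors breaks down with probability at least $1-\exp(-N2^{-n-1})$. This remains true if $\bq_1$ is replaced by $\br_0$, and after any recombination of the shadow vectors.
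\end{proposition}

\begin{proof}
Let $\br_0=[1,\ldots,1]^T$, and let $\A$ be block diagonal with blocks
\[
\begin{bmatrix}2j&1\\0&2j-1\end{bmatrix},\qquad j=1,\ldots,N/2 .
\]
The eigenvalues are $1,\ldots,N$, and the eigenvectors are ${\bf e}_{2j-1}$ and $\bw_j={\bf e}_{2j-1}-{\bf e}_{2j}$. Since $\br_0=\sum_j(2{\bf e}_{2j-1}-\bw_j)$, we have $\nu=N$. No residual can vanish before iteration $N$.

Each $\bw_j$ is orthogonal to $\br_0$. The events $\Q^H\bw_j={\bf 0}$ are independent, and each has probability at least $2^{-n}$. So one of them occurs with the stated probability. Then $\bw_j$ is orthogonal to every column of (\ref{eq:block}), also after recombination, and ${\bf P}_N$ is singular.

The direction vectors $\widehat{\bf g}_j$ of ML($n$)BiCG are constructed so that ${\bf P}_N^H\A[\widehat{\bf g}_0,\ldots,\widehat{\bf g}_{N-1}]$ is triangular, with the divisors of the algorithm on its diagonal \cite[Algorithm 3.1]{Y}. A run of $N$ iterations without division by zero would therefore make ${\bf P}_N$ nonsingular.
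\end{proof}

\section{A Residual Bound}\label{sec:conv}

\subsection{Notation and Definitions}
In this section $\A$ and $\br_0$ have arbitrary entries in $\F={\mathbb R}$ or ${\mathbb C}$, and $\beta=\dim_{\mathbb R}\F$. Vector norms are Euclidean. Assume (\ref{eq:standing}) and $\nu\ge2$. Let $\A_\cV$ be the restriction of $\A$ to the complex Krylov space $\cV=\cK_\nu(\A,\br_0)$, and define
\[
\gamma=\inf_{z\in{\mathbb C}}\ \sigma_{\nu-1}(\A_\cV-z{\bf I})\,/\,\|\A_\cV\| ,
\]
where $\sigma_{\nu-1}$ is the second smallest singular value. This is the relative distance from $\A_\cV$ to the derogatory operators on $\cV$. We always have $0<\gamma\le1$, because $\A_\cV$ has a cyclic vector. For normal $\A$, $\gamma$ is half the smallest gap between eigenvalues of $\A_\cV$, divided by $\|\A_\cV\|$. Defective matrices are allowed.

Scaling $\A$ changes neither $\gamma$ nor the residuals, so we take $\|\A_\cV\|=1$ in the proofs. Fix $M\ge\nu/\gamma$, larger than a suitable absolute constant, and put $\eta=M^{-12}$. Call a vector {\it moderate} if its orthogonal projection onto $\cV$ has norm at most $M^2$.

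A {\it unit factor} is a polynomial $\ell(\lambda)=a\lambda+b$ with complex coefficients and $\|\ell\|_1:=|a|+|b|=1$. Every polynomial $t$ of degree at most $d$ is a scalar times a product of $d$ unit factors, some of which may be constant. The modulus of that scalar depends only on $t$, and we denote it by $|t|$. Then $\|t(\A_\cV)\|\le|t|$.

For $0<\delta<1$ there is a set ${\mathcal N}(d,\delta)$ of at most $(C_2/\delta)^{\beta d}$ polynomials over $\F$ with the following property. If $t$ is a polynomial over $\F$ with $\deg t\le d$ and $|t|=1$, then there are factorizations into unit factors
\begin{equation}\label{eq:net}
e^{{\rm i}\varphi}t=\ell_1\cdots\ell_d,\qquad t'=\ell_1'\cdots\ell_d'\in{\mathcal N}(d,\delta),\qquad\|\ell_j-\ell_j'\|_1\le\delta,
\end{equation}
with $\varphi$ real. Indeed, up to a phase, the complex unit factors have a $\delta$-net of size $O(\delta^{-2})$, and the real ones have one of size $O(\delta^{-1})$. When $\F={\mathbb R}$, we approximate conjugate pairs by conjugate pairs and sum over the possible numbers of pairs.

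\subsection{Two Lemmas}
Call a matrix ${\bf G}\in\F^{N\times3}$ {\it good} if
\begin{equation}\label{eq:good}
\|\ell(\A)\bx\|\ge\eta\|\bx\|\quad\mbox{for every unit factor $\ell$ and every $\bx\in\cV$ with }{\bf G}^H\bx={\bf 0}.
\end{equation}

\begin{lemma}\label{lem:good}
Let ${\bf G}$ be standard Gaussian over $\F$. The probability that its columns are moderate and ${\bf G}$ is not good is $O(M^{-3})$.
\end{lemma}

\begin{proof}
Up to a phase, a nonconstant unit factor is $(\lambda-z)/(1+|z|)$. For constant factors and for $|z|\ge2$ we have $\|\ell(\A)\bx\|\ge\|\bx\|/3$. So a failure of (\ref{eq:good}) gives a unit vector $\bx\in\cV$ with ${\bf G}^H\bx={\bf 0}$ and $\|(\A-z{\bf I})\bx\|<3\eta$, for some $|z|<2$.

Fix an $\eta$-net of this disk with $O(\eta^{-2})$ points. At some point $z_0$ of the net, $\|(\A-z_0{\bf I})\bx\|\le4\eta$. Let $\bv$ be a fixed unit right singular vector of $\A_\cV-z_0{\bf I}$ for its smallest singular value. Write $\bx=a\bv+\by$ with $\by\perp\bv$. Then $\|\by\|\le4\eta/\gamma\le4M\eta$, and so $|a|\ge1/2$. Each moderate column ${\bf g}$ of ${\bf G}$ therefore satisfies
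\[
|{\bf g}^H\bv|\le2|{\bf g}^H\by|\le8M^3\eta .
\]
For a fixed unit vector $\bv$ this has probability $O(M^3\eta)$. When ${\bf g}$ is real, use that the real or the imaginary part of $\bv$ has norm at least $1/\sqrt2$. The three columns are independent, so the total probability is $O(\eta^{-2}(M^3\eta)^3)=O(M^{-3})$.
\end{proof}

The next lemma is the reason for approximating factors instead of coefficients. It gives a relative error bound from a net whose mesh is only polynomially small.

\begin{lemma}\label{lem:factor}
Let ${\bf G}$ be good, and let $\bw\in\cV$ satisfy ${\bf G}^H\A^s\bw={\bf 0}$ for $0\le s<d$. If $t,t'$ are as in (\ref{eq:net}) and $d\delta\le\eta$, then
\[
\|t'(\A)\bw\|\ge\eta^d\|\bw\|,\qquad
\|(e^{{\rm i}\varphi}t-t')(\A)\bw\|\le\frac{2d\delta}{\eta}\,\|t'(\A)\bw\| .
\]
\end{lemma}

\begin{proof}
A product of fewer than $d$ factors maps $\bw$ into the kernel of ${\bf G}^H$. Applying (\ref{eq:good}) one factor at a time gives, for every $J\subset\{1,\ldots,d\}$,
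\[
\Big\|\prod_{j\notin J}\ell_j'(\A)\bw\Big\|\le\eta^{-|J|}\|t'(\A)\bw\| .
\]
Taking $J=\{1,\ldots,d\}$ proves the first claim. For the second, expand $\prod_j(\ell_j'+(\ell_j-\ell_j'))$ and use $\|(\ell_j-\ell'_j)(\A_\cV)\|\le\delta$. The relative error is at most $(1+\delta/\eta)^d-1\le2d\delta/\eta$.
\end{proof}

\subsection{Comparison with GMRES}
Let $\br_k^{GMRES}$ be the vector of least norm in $\br_0+\cK_k(\A,\A\br_0)$.

\begin{theorem}\label{thm:conv}
Assume (\ref{eq:standing}) and $\nu\ge2$. Let $M\ge\nu/\gamma$ and $C\log M\le h\le n$. Let $\bq_1,\ldots,\bq_h$ be standard Gaussian vectors over $\F$ and let $\bq_{h+1},\ldots,\bq_n$ be sign vectors, all independent. With probability at least $1-1/M$, all moment matrices of orders $1,\ldots,\nu$ are nonsingular, ML($n$)BiCG does not break down, and
\[
\|\widehat\br_k\|\le M^{73\lceil k/n\rceil}\,\|\br_k^{GMRES}\|\qquad(1\le k\le\nu).
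\]
\end{theorem}

\begin{proof}
Since $M\ge h\ge C\log2$, we may assume that $M$ is large. The squared norms of the projections of the $\bq_i$ onto $\cV$ have total expectation $n\nu\le M^2$. By Markov's inequality, all the $\bq_i$ are moderate except with probability at most $M^{-2}$. By Lemma \ref{lem:good}, the triples $[\bq_1,\bq_2,\bq_3]$ and $[\bq_4,\bq_5,\bq_6]$ are then good, except with a further probability $O(M^{-3})$.

Fix $k$, use the notation (\ref{eq:mi}) with $l=k$, and let $\cU$ be $\cK_k(\A,\br_0)$ or $\cK_k(\A,\A\br_0)$, taken over $\F$.

{\it Step 1: one shadow vector.} Fix $i$ with $m_i\ge1$ and put $d=m_i-1$. Define a subspace $\cW_i\subset\cU$ as follows.
\begin{enumerate}
\item[(a)] If $i\le h$, impose the equations of all the other shadow vectors. Then $\dim\cW_i\ge m_i$.
\item[(b)] If $i>h$, impose the equations of $\bq_1,\bq_2,\bq_3$ and of the other sign vectors. Then $\dim\cW_i\ge m_4+\cdots+m_h\ge(h-3)m_i$.
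\end{enumerate}
The space $\cW_i$ is independent of $\bq_i$. In both cases the equations of a triple ${\bf G}$ not containing $\bq_i$ have been imposed. Since every $m_j\ge d$, Lemma \ref{lem:factor} applies to all $\bw\in\cW_i$ when ${\bf G}$ is good.

We claim that, after excluding a further event of probability at most $M^{-5}$,
\begin{equation}\label{eq:claim}
\max_{\bw\in\cW_i,\ \|\bw\|=1}|\bq_i^Ht(\A)\bw|\ge M^{-33m_i}|t|
\qquad\mbox{for all $t$ over $\F$ with }\deg t\le d.
\end{equation}
Condition on the other shadow vectors, with ${\bf G}$ good. Put $\varepsilon=M^{-21m_i}$ in case (a) and $\varepsilon=1/2$ in case (b), and let $\delta=\varepsilon/(2M^{15})$. For $t'\in{\mathcal N}(d,\delta)$, let $\Pi_{t'}$ be the orthogonal projector onto $t'(\A)\cW_i$. Its rank is $\dim\cW_i$, by Lemma \ref{lem:factor}. We exclude the event that $\|\Pi_{t'}\bq_i\|\le2\varepsilon$ for some $t'$.

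In case (a), the probability for one $t'$ is at most $(2\varepsilon)^{\beta m_i}$. The union bound gives
\[
(2C_2M^{15}/\varepsilon)^{\beta d}(2\varepsilon)^{\beta(d+1)}\le(\varepsilon M^{16m_i})^\beta\le M^{-5}.
\]
In case (b) we use the Hanson--Wright inequality \cite{RV}, in the following form. For a sign vector $\bq$ and an orthogonal projector $\Pi$ of rank $r$, real or complex,
\[
\Prob(\|\Pi\bq\|^2\le r/2)\le2e^{-c_2r}.
\]
The union bound gives $2M^{32m_i}e^{-c_2(h-3)m_i}$, which is at most $M^{-5}$ if $C$ is large enough.

Now let $|t|=1$ and choose $t'$ as in (\ref{eq:net}). Outside the excluded event, there is a unit vector $\bw\in\cW_i$ with $|\bq_i^Ht'(\A)\bw|\ge2\varepsilon\|t'(\A)\bw\|$. The vector $\bq_i$ is moderate and $2d\delta/\eta\le\varepsilon/M^2$. Lemma \ref{lem:factor} therefore yields
\[
|\bq_i^Ht(\A)\bw|\ge\varepsilon\|t'(\A)\bw\|\ge\varepsilon\eta^d\ge M^{-33m_i}.
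\]
This proves (\ref{eq:claim}). There are at most $2M^2$ choices of $(k,\cU,i)$. All the excluded events together have probability at most $M^{-2}+O(M^{-3})\le1/M$.

{\it Step 2: all shadow vectors.} For polynomials $t_1,\ldots,t_n$ over $\F$ with $\deg t_i<m_i$, and $t_i=0$ when $m_i=0$, consider the functional
\[
f(\bx)=\sum_{i=1}^n\bq_i^Ht_i(\A)\bx .
\]
Let $\|f\|_\cU$ and $\|f\|_\cV$ be its norms on $\cU$ and $\cV$, and put $\mu=M^{33m}$.

For $i\le h$, only the $i$th term of $f$ survives on $\cW_i$. So (\ref{eq:claim}) gives $|t_i|\le\mu\|f\|_\cU$. For $i>h$, only the $i$th term and Gaussian terms survive on $\cW_i$. Hence
\[
|t_i|\le\mu\big(\|f\|_\cU+hM^2\mu\|f\|_\cU\big)\le2M^3\mu^2\|f\|_\cU .
\]
In particular, $f$ vanishes on $\cU$ only if every $t_i=0$. The $k$ rows of the moment matrix are thus independent, and every linear functional on $\cU$ is the restriction of such an $f$. Summing over $i$ also gives
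\begin{equation}\label{eq:extend}
\|f\|_\cV\le2M^6\mu^2\|f\|_\cU .
\end{equation}

{\it Step 3: the residual.} Proposition \ref{prop:Y} now applies. Take $\cU=\cK_k(\A,\A\br_0)$ and $\bu=\br_k^{GMRES}-\widehat\br_k\in\cU$. Choose $f$ with $f(\bx)=\bu^H\bx$ on $\cU$. Since ${\bf P}_k^H\widehat\br_k={\bf 0}$, we have $f(\widehat\br_k)=0$. By (\ref{eq:extend}),
\[
\|\bu\|^2=f(\br_k^{GMRES})\le2M^6\mu^2\|\bu\|\,\|\br_k^{GMRES}\| .
\]
The triangle inequality and $1+2M^{6+66m}\le M^{73m}$ finish the proof.
\end{proof}

\begin{corollary}
Let $\kappa=\|\A_\cV\|\,\|\A_\cV^{-1}\|$. Under the assumptions and on the event of Theorem \ref{thm:conv}, run either ML($n$)BiCGStab algorithm of \cite{Y} with admissible parameters satisfying $|\rho_j|\le\|\A_\cV^{-1}\|$. Then there is no breakdown, and
\[
\|\br_k\|\le\big((1+\kappa)M^{73}\big)^{\lceil k/n\rceil}\|\br_k^{GMRES}\|\qquad(1\le k\le\nu).
\]
\end{corollary}

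\begin{proof}
Use Proposition \ref{prop:Y} and $\|{\bf I}+\rho_j\A_\cV\|\le1+\kappa$.
\end{proof}

{\it Remarks}:
\begin{enumerate}
\item[(i)] The usual minimizing parameter $\rho=-(\A\bu)^H\bu/\|\A\bu\|^2$, with $\bu\in\cV$, always satisfies $|\rho|\le\|\A_\cV^{-1}\|$.
\item[(ii)] The exponent involves $k/n$, although only $h$ vectors are Gaussian. If $n\ge73\tau^{-1}\log M$ for some $\tau>0$, the bound of Theorem \ref{thm:conv} is at most $M^{73}e^{\tau k}\|\br_k^{GMRES}\|$. Any linear rate of full GMRES is thus matched up to a factor $e^\tau$ per iteration, with a number of Gaussian vectors that does not depend on $\tau$.
\end{enumerate}

\section{Relations to Some Other Results}\label{sec:rel}

\begin{enumerate}
\item {\it Random sign matrices.} For $n=N$, Corollary \ref{cor:krylov} concerns a square matrix of independent signs. Stronger bounds are known in that case: Kahn, Koml\'os and Szemer\'edi \cite{KKS} proved an exponential one, and Tikhomirov \cite{Tik} found the sharp rate. Our result is aimed at the opposite regime, where $N$ may be as large as $e^{c\sqrt n}$.

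The comparison with a more concentrated distribution comes from \cite{KKS}, which builds on the Fourier method of Hal\'asz. Hunter, Kwan, Sauermann and Sawhney \cite[Proposition 2.1]{HKSS} proved a version in characteristic zero whose gain is exponential in the codimension. It is the closest relative of Proposition \ref{prop:comp}. Both papers go on to exchange single independent rows. That is not available when the rows come in dependent groups, and (\ref{eq:drop}) takes its place. The coordinatewise use of entropy in Proposition \ref{prop:comp} follows \cite{GMT}. Reduction modulo a prime of size $\exp(n^c)$ is a standard device in this area; see \cite{FJLS}.

\item {\it Block methods over finite fields.} Block Hankel ranks also govern the block Wiedemann and block Lanczos algorithms \cite{Cop,Ebe,Kal,Vil}. Those analyses draw entries uniformly from the ground field or from a large set. One cannot reach signs from them by choosing a small prime, because small primes may destroy the Krylov space. In the example of Proposition \ref{prop:lower}, the grade of $\br_0$ modulo $p$ is at most $p$.

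\item {\it Gaussian block Krylov matrices.} For symmetric matrices, conditioning bounds exponential in the number of blocks were proved by Peng and Vempala \cite{PV}, Nie \cite{Nie}, Chen, Epperly, Meyer, Musco and Rao \cite{CEMMR}, and Kressner and Shao \cite{KS}, with various exponents. They use Gaussian or sparse Gaussian starting vectors. Isolating one starting vector at a time, as in the proof of Theorem \ref{thm:conv}, is an idea from \cite{PV,CEMMR}. Sonneveld \cite{Son} explained the approach of IDR($n$) to GMRES by a statistical model in which the test vectors are independent. Theorem \ref{thm:conv} concerns the actual test space (\ref{eq:block}), allows nonnormal and defective matrices, and lets all but logarithmically many starting vectors be discrete.
\end{enumerate}

\section{Concluding Remarks}\label{sec:con}

Consider rational systems of order $N$, with bit length polynomial in $N$, whose affine Krylov space contains a solution. We have shown that the number of sign vectors needed to avoid breakdown with high probability, after one recombination, lies between about $\log_2N$ and $C\log^2N$ in the worst case. For arbitrary data, sign vectors accompanied by logarithmically many Gaussian vectors give a residual bound relative to full GMRES. These results support the one-bit shadow vectors of \cite{Y} in principle. The constants are large and rounding errors are not considered, so they do not prescribe a value of $n$ for practice.

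Three questions remain. We do not know whether $C\log N$ sign vectors suffice, which would match Proposition \ref{prop:lower}. Theorem \ref{thm:main} needs a suitable prime of moderate size, and we have not proved it for arbitrary irrational data. Finally, we have no residual bound of the kind in Theorem \ref{thm:conv} when every shadow vector is a sign vector.

\end{document}
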